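# A Nearly Linear Smoothing Method for Uniformly Elliptic Complementarity Problems of Any Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider mixed complementarity problems whose variables are attached to $n$ points of a cube in $R^d$, at least $h$ apart, and whose function is strongly monotone and Lipschitz continuous in a discrete Sobolev norm of integer order $m$. Elastic contact, plate obstacle and state-constrained control problems are examples. Fix $d$, $m$, the number of variables per point and the ratio of the Lipschitz and monotonicity constants. We show that a given bound on the error can be reduced by a factor $\epsilon$ with $n\,\mathrm{polylog}(1/h)\log(1/\epsilon)$ exact arithmetic operations and $\mathrm{polylog}(1/h)\log(1/\epsilon)$ function evaluations. When the function is not a gradient, a sparse matrix representing the norm must be supplied. The algorithm is deterministic. It needs no maximum principle, no strict complementarity and no regularity of the obstacles. Smooth step functions reduce the problem to polylogarithmically many problems on a tree, and each of these is solved along a polygonal smoothing path. A variant runs in polylogarithmic parallel time on a number of processors polynomial in $1/h$.

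## 1 Introduction

The mixed complementarity problem (MCP) asks for a point $x^*$ of a box $X=\{x \mid l\le x\le u\}$ such that

$$F(x^*)^T(x-x^*)\ge 0\quad\text{for all }x\in X. \tag{1}$$

Chen and Mangasarian [4] approximated (1) by smooth equations, so that each iteration requires a linear equation instead of a combinatorial subproblem. Their method did best on their largest test problems, which were discretized obstacle and optimal control problems. This raises a basic question. Linear elliptic equations with $n$ unknowns can be solved in nearly linear time. Do complementarity conditions make them essentially more expensive?

General methods do not settle the question. Interior point methods need on the order of $\sqrt n$ linear equations per digit [12], and Vladu [21] reduced this to about $n^{1/3}$ for symmetric M-matrices. Iteration counts of the primal-dual active set method grow under mesh refinement on obstacle and state-constrained control problems [18].

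More is known for operators of second order. Multilevel methods have convergence rates that depend only logarithmically on the mesh in two dimensions [1, 8, 13, 20]. Chen, Peng and Wang [5] gave a randomized nearly linear algorithm for graph Laplacians with lower bounds, which can also precondition spectrally equivalent problems. These results use the order structure of second order problems, for example the fact that truncating a function does not increase its Dirichlet energy.

That structure is absent at higher order. The plus function does not even map $H^2$ into itself. For fourth order problems there are Schwarz methods whose rates depend on ratios of subdomain, overlap and mesh sizes [19]. We know of no earlier nearly linear bound, even for a plate over an obstacle on a square grid.

We prove such a bound for every order and dimension. The assumption is that $F$ is strongly monotone and Lipschitz continuous in a discrete $H^m$ norm, with ratio $\kappa$ between the two constants. If $F$ is a gradient and the nodes are at least $h$ apart, a bound on the error is halved with

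$$O\big(\kappa\, n\log^{2m+12}(\kappa/h)\big)$$

operations and $O(\kappa\log^{2m+5}(\kappa/h))$ evaluations of $F$. This is nearly linear when $\kappa$ is bounded and $1/h$ is polynomial in $n$.

The main idea is to give each node a few copies, impose its bounds on every copy, and average the copies. Averaging preserves bounds at any order. We arrange the copies as leaves of a tree whose energy matches the Sobolev norm up to logarithmic factors.

Several ingredients are classical. These are multilevel energies [2], local polynomials joined by a partition of unity [16], fictitious spaces [17], tree preconditioners [9] and search trees with overlapping cells [15]. Our solver on the tree updates its linearization lazily. This idea is due to Karmarkar [11], was developed in [6], and gives randomized nearly linear algorithms for problems of small treewidth [7, 10]. Those bounds are not nearly linear on grids, where the treewidth is at least of order $\sqrt n$ for $d\ge2$. The principal new step is Theorem 3.1, which passes from the mesh to a tree while respecting the bounds.

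In Section 2 we define the class of problems and give examples. In Section 3 we construct the tree. In Section 4 we solve the complementarity problem on the tree by a deterministic smoothing method without corrector steps. Section 5 contains the main results, Theorems 5.1 and 5.2, and Section 6 gives the parallel variant. The examples are verified in the Appendix.

We use the following conventions. The dimension $d$, the order $m\ge1$ and the number $q$ of variables per node are fixed. The letter $C$ and the symbol $O(\cdot)$ denote constants that depend only on these three integers, except in the examples. Distances in $R^d$ are measured in the infinity norm. The space of $R^q$-valued polynomials of degree less than $m$ is $\mathcal P$. Operations on real numbers, including the elementary functions used to set parameters, are exact and have unit cost.

## 2 A Class of Elliptic Complementarity Problems

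Let $\xi_1,\dots,\xi_n$, $n\ge2$, be distinct points of $[\frac14,\frac34]^d$, called nodes. Let $h_i$ be the distance from $\xi_i$ to the nearest other node, and let $h=\min_i h_i$. Then $h\le\frac12$ and $n\le h^{-d}$.

The cell $C_i$ is the closed cube with center $\xi_i$ and radius $h_i/4$. The doubled cells $2C_i$ have disjoint interiors. We fix smooth functions $\varphi_i$ that equal 1 on $C_i$, are supported in the interior of $2C_i$, and satisfy $|\nabla^k\varphi_i|\le Ch_i^{-k}$ for $k\le m$.

A vector $x\in R^{qn}$ has one block $x_i\in R^q$ for each node. Each node also has an orthogonal matrix $O_i$, so that bounds can be imposed in a local frame. Define

$$\|x\|=\min\big\{\|w\|_{H^m(R^d)}\ \big|\ w|_{C_i}\in\mathcal P,\ O_iw(\xi_i)=x_i,\ i=1,\dots,n\big\}. \tag{2}$$

A function $w$ satisfying these conditions is called admissible for $x$. The norm (2) is a quotient of a Hilbert norm. Our algorithms never evaluate it.

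We use two standard facts [3]. Let $Q$ be a box whose sides lie between $2\ell/9$ and $\ell$. The inverse inequality and the Bramble–Hilbert inequality state that

$$\sup_Q|\nabla^kp|\le C\ell^{-k-d/2}\|p\|_{L^2(Q)}\quad(p\in\mathcal P),\qquad \min_{p\in\mathcal P}\|w-p\|_{L^2(Q)}\le C\ell^m|w|_{H^m(Q)}. \tag{3}$$

The first inequality on the cells, and the admissible function $\sum_i\varphi_iO_i^Tx_i$, give the crude bounds

$$\Lambda^{-1}\|x\|_1\le\|x\|\le\Lambda\|x\|_1,\qquad \Lambda=Ch^{-m-d}\ge1. \tag{4}$$

The box $X$ is any nonempty box. Bounds may be infinite, and a lower bound may equal the upper bound. Let $Z$ be the subspace of vectors that vanish in the coordinates fixed in this way. The corresponding components of $F$ play no role in (1), and we set them to zero.

**Definition 2.1** *The MCP is called elliptic with ratio $\kappa\ge1$ if, for all $x,y\in X$ and $z\in Z$,*

**(A1)** $(F(x)-F(y))^T(x-y)\ge\|x-y\|^2$,

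**(A2)** $(F(x)-F(y))^Tz\le\kappa\|x-y\|\,\|z\|$.

Such a problem has a unique solution $x^*$ [14]. The constant 1 in (A1) is obtained by scaling $F$. In the following examples, after this scaling, $\kappa$ is independent of the mesh and of the obstacles.

**Example 2.1 Elastic Contact** ($m=1$, $q=d$)
Discretize linear elasticity on a fixed Lipschitz polyhedron by Lagrange elements of a fixed degree, on a conforming shape-regular simplicial mesh. The mesh may be graded. The elasticity tensor is bounded, measurable and uniformly positive, and the body is clamped on a fixed union of faces. At a contact node, $O_i$ takes the normal to the first axis, and the first variable is bounded.

**Example 2.2 Plate Obstacle** ($m=2$, $q=1$)
Let $1/(4h)$ be an integer, and let the nodes be the points of $h\mathbb Z^d$ in $[\frac14,\frac34]^d$. Fix $x=0$ outside an arbitrary set of nodes at distance at least $2h$ from the boundary of this cube. With $\Delta_h$ the usual difference Laplacian, let $F$ be the gradient of

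$$h^d\sum_i\big(\tfrac12(\Delta_hx)_i^2-g_ix_i\big),$$

where the sum is over interior nodes. The lower and upper obstacles are arbitrary.

**Example 2.3 State-Constrained Control** ($m=2$, $q=1$)
On the same grid, fix the state $x$ at zero on the boundary of the cube and bound it arbitrarily inside. The control is $-\Delta_hx$. For a fixed $\nu>0$, let $F$ be the gradient of

$$\tfrac12h^d\sum_i\big((x_i-g_i)^2+\nu(\Delta_hx)_i^2\big).$$

## 3 A Tree of Smooth Partitions

As in [4], we obtain a smooth step function by integrating a density. Let $\chi$ be the distribution function of the density proportional to $s^m(1-s)^m$ on $[0,1]$. It is $m$ times continuously differentiable, and equals 0 for $s\le0$ and 1 for $s\ge1$.

Let $\ell_t=(2/3)^{\lfloor t/d\rfloor}$, and let $J$ be the least $t$ with $\ell_t\le h/4$. Thus $J$ is of order $\log(1/h)$. Put

$$\omega_t=\frac{\ell_t}{18^{d+1}J}.$$

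Each vertex of the tree is a closed box $Q$ with a weight function $\theta_Q(\zeta)$, $\zeta\in R^d$. Different vertices are counted separately even when their boxes coincide.

**Algorithm 3.1 Construction of the Tree**
*The root, at level 0, is $[0,1]^d$. Its weight is a fixed smooth function with values in $[0,1]$, supported in the root and equal to 1 on $[\frac14,\frac34]^d$. For $t=0,1,\dots$, let $k=1+(t\bmod d)$ and treat the boxes $Q$ of level $t$ in turn.*

(1) **Leaf** *If $Q$ contains no node, or lies in a cell, it is a leaf. Otherwise let $[a,b]$ be its $k$th side.*

(2) **Short side** *If $b-a\le\frac23\ell_t$, give $Q$ one child with the same box and weight.*

(3) **Cut** *Otherwise choose an interval $[e,e+\omega_t]$ in the middle third of $[a,b]$. It must be disjoint from the intervals already chosen for boxes of level $t$ that meet $Q$. Give $Q$ two children, whose $k$th sides are $[a,e+\omega_t]$ and $[e,b]$, with respective weights*

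$$\theta_Q(\zeta)\Big(1-\chi\big(\tfrac{\zeta_k-e}{\omega_t}\big)\Big)\quad\text{and}\quad\theta_Q(\zeta)\,\chi\big(\tfrac{\zeta_k-e}{\omega_t}\big).$$

Without the disjointness rule in step (3), the number of boxes containing a point could double from one level to the next. With the rule it increases by at most one. We write $\ell_Q=\ell_t$ for a box of level $t$, and $Q^-$ for its parent.

**Lemma 3.1** *Algorithm 3.1 is well defined, and the tree has the following properties.*

*(1) Its depth is at most $J$, and the sides of $Q$ lie in $[\frac29\ell_Q,\ell_Q]$.*

*(2) A point lies in at most $t+1$ boxes of level $t$, and in at most $J+1$ leaves. At most $(9\rho+9)^d(t+1)$ boxes of level $t$ are within distance $\rho\ell_t$ of it.*

*(3) The weight $\theta_Q$ is nonnegative, vanishes outside $Q$, and is the sum of the weights of the leaves in the subtree of $Q$. Also $|\nabla^k\theta_Q|\le C(J/\ell_Q)^k$ for $k\le m$.*

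*(4) If $Q$ meets $2C_i$, then $h_i\le6\ell_Q$. A leaf containing $\xi_i$ lies in $C_i$.*

*(5) There are $O(nJ^2)$ boxes. The tree and all nonzero values $\theta_Q(\xi_i)$ can be computed in $O(nJ^4)$ operations.*

**Proof** (1) Steps (2) and (3) turn a side of length in $[\frac13\ell_t,\ell_t]$ into sides of length in $[\frac29\ell_t,\frac23\ell_t]$. After $d$ levels every side has been treated once, and $\ell_t$ has been multiplied by $\frac23$. The bound on the sides follows by induction. A box of level $J$ that contains a node lies in the cell of that node, so every box of level $J$ is a leaf.

(2) Suppose the first assertion holds at level $t$. The boxes within distance $\rho\ell_t$ of a point lie in a cube of side $2(\rho+1)\ell_t$. Each has volume at least $(2\ell_t/9)^d$, and they cover no point more than $t+1$ times. This gives the last assertion at level $t$.

In particular, for $t<J$ a box meets at most $18^dJ$ boxes of its level. Each of these excludes an interval of length $2\omega_t$ from the choice of $e$, for a total length of at most $\ell_t/9$. The available interval has length greater than $2\ell_t/9-\omega_t>\ell_t/9$. Hence step (3) is possible.

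A point belongs to both children of $Q$ only if it belongs to $Q$ and its $k$th coordinate lies in the chosen interval. By the disjointness rule this happens for at most one box of each level. So the boxes containing a given point form a subtree that branches at most once per level. This completes the induction and bounds the number of leaves.

(3) The first three assertions follow from the construction. A weight at level $t$ is the root weight times at most one factor from each level $s<t$. The derivatives of order $k\le m$ of that factor are bounded by $(C/\omega_s)^k$, including $k=0$. By the Leibniz rule, the derivatives of order $k$ of the product are bounded by $(C+\sum_{s<t}C/\omega_s)^k$. The sum is geometric and is $O(J/\ell_t)$.

(4) The first assertion is clear for the root. Otherwise $Q^-$ meets $2C_i$, contains a node $\xi_j$, and lies in no cell. If $j=i$, its diameter exceeds $h_i/4$. If $j\ne i$, its diameter is at least $h_i/2$. Hence $\ell_Q\ge\frac23\ell_{Q^-}\ge h_i/6$. The second assertion holds because $C_i$ is the only cell containing $\xi_i$.

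(5) Every box other than a leaf contains a node, so by (2) each level has $O(nJ)$ boxes. Keep with each box a list of its nodes and a list of the $O(J)$ boxes of its level that it meets. The lists of a child are obtained from those of its parent, and the node lists have total length $O(nJ)$ per level. Each $e$ is found by sorting $O(J)$ intervals. □

We now attach a polynomial $v_Q\in\mathcal P$ to every box, with the convention that $v_{Q^-}=0$ for the root. Define the tree energy and the averaging map by

$$E(v)=\sum_Q\ell_Q^{-2m}\|v_Q-v_{Q^-}\|_{L^2(Q)}^2,\qquad (Rv)_i=\sum_{\text{leaves }Q\ni\xi_i}\theta_Q(\xi_i)\,O_iv_Q(\xi_i). \tag{5}$$

We call the vectors $O_iv_Q(\xi_i)$ in the second sum the copies at node $i$. By Lemma 3.1(3), $(Rv)_i$ is a convex combination of these copies.

**Theorem 3.1** *There are numbers $\gamma_1=CJ^{2m+2}\ge1$ and $\gamma_2=CJ^2\ge1$ with the following properties.*

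*(1) $\|Rv\|^2\le\gamma_1E(v)$ for every $v$.*

*(2) For every $x\in R^{qn}$ there is a $v$ with $E(v)\le\gamma_2\|x\|^2$ such that, for each $i$, every copy at node $i$ equals $x_i$.*

**Proof** (1) By Lemma 3.1(3) and telescoping along the paths from the root,

$$w:=\sum_{\text{leaves }Q}\theta_Qv_Q=\sum_{\text{all }Q}\theta_Q(v_Q-v_{Q^-}).$$

This function satisfies $O_iw(\xi_i)=(Rv)_i$. Put $\mu_Q=\ell_Q^{-m-d/2}\|v_Q-v_{Q^-}\|_{L^2(Q)}$, so that $E(v)=\sum_Q\mu_Q^2\ell_Q^d$. The inverse inequality, Lemma 3.1(3) and $\ell_Q\le1$ give

$$|\nabla^kw|\le CJ^m\sum_Q\mu_Q1_Q,\qquad k\le m, \tag{6}$$

where $1_Q$ is the indicator function of $Q$.

Let $p_i\in\mathcal P$ be the Taylor polynomial of $w$ at $\xi_i$. Then

$$\tilde w=w-\sum_i\varphi_i(w-p_i)$$

is admissible for $Rv$. By Taylor's theorem and (6), for $k\le m$,

$$|\nabla^k(\varphi_i(w-p_i))|\le Ch_i^{m-k}\sup_{2C_i}|\nabla^mw|\le CJ^m\sum_{Q\cap2C_i\ne\emptyset}\mu_Q.$$

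Let $Q^*$ be the set of points within distance $6\ell_Q$ of $Q$. By Lemma 3.1(4), every box in the last sum satisfies $2C_i\subset Q^*$. Since the supports of the $\varphi_i$ are disjoint,

$$|\nabla^k\tilde w|\le CJ^m\sum_Q\mu_Q1_{Q^*},\qquad k\le m.$$

By Lemma 3.1(2), a point lies in $O(J^2)$ of the sets $Q^*$. The Cauchy–Schwarz inequality and integration now give

$$\|Rv\|^2\le\|\tilde w\|_{H^m}^2\le CJ^{2m+2}\sum_Q\mu_Q^2\ell_Q^d.$$

(2) Let $w$ attain the minimum in (2), and let $v_Q$ be its $L^2(Q)$ projection onto $\mathcal P$. A leaf containing $\xi_i$ lies in $C_i$, where $w$ is a polynomial in $\mathcal P$. On such a leaf $v_Q=w$, so the copy equals $x_i$.

The root contributes at most $\|w\|_{L^2}^2$ to $E(v)$. For any other box we have $Q\subset Q^-$, and (3) gives

$$\|v_Q-v_{Q^-}\|_{L^2(Q)}\le\|w-v_Q\|_{L^2(Q)}+\|w-v_{Q^-}\|_{L^2(Q^-)}\le C\ell_Q^m|w|_{H^m(Q^-)}.$$

Each box has at most two children, and each point lies in at most $(J+1)^2$ boxes. Summing the squares gives $E(v)\le CJ^2\|w\|_{H^m}^2$. □

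## 4 The Complementarity Problem on the Tree

Identify $v$ with its vector of coefficients and write $E(v)=v^THv$, where $H$ is symmetric positive definite. Given $c$ and bounds $l'\le0\le u'$, we consider the problem

$$\min\ \psi(v)=\tfrac12E(v)+c^Tv\quad\text{subject to}\quad l_i'\le O_iv_Q(\xi_i)\le u_i'\ \text{ for all } i \text{ and all leaves }Q\ni\xi_i. \tag{7}$$

There are $K=O(nJ)$ finite scalar constraints. Each involves one leaf, and each leaf has at most $2q$ of them.

Write constraints of this form as $s=Av+b\ge0$, with multipliers $y$. The smoothing equation of [4] for the Chen–Harker–Kanzow–Smale function is

$$s=\hat p(s-y,\beta),\qquad \hat p(z,\beta)=\tfrac12\big(z+\sqrt{z^2+4\beta^2}\big).$$

Put $\alpha=1/\beta$ and $(V,S,Y)=\alpha(v,s,y)$. The smoothed optimality conditions become

$$HV+\alpha c=A^TY,\qquad S=AV+\alpha b, \tag{8}$$

together with $S_k>0$ and $S_kY_k=1$. Thus the parameter enters linearly, and each pair $(S_k,Y_k)$ moves on a fixed hyperbola.

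We replace each hyperbola by a polygon that is built as the computation proceeds. For each $k$ we store a positive pair $(\bar S_k,\bar Y_k)$ and impose the linear equation

$$S_k/\bar S_k+Y_k/\bar Y_k=2. \tag{9}$$

Equations (8) and (9) have a unique solution, because they say that $V$ minimizes the strictly convex function

$$\tfrac12E(V)+\alpha c^TV+\sum_k\Big(\frac{\bar Y_k}{2\bar S_k}S_k^2-2\bar Y_kS_k\Big),\qquad S=AV+\alpha b. \tag{10}$$

Let $\pi_k=\bar S_k\bar Y_k$ and define $r_k$ by $S_k=(1+r_k)\bar S_k$. Then

$$Y_k=(1-r_k)\bar Y_k,\qquad S_kY_k=(1-r_k^2)\pi_k. \tag{11}$$

When $|r_k|<1$, we may *renew* constraint $k$ by replacing $(\bar S_k,\bar Y_k)$ with the current $(S_k,Y_k)$. The new line (9) passes through the current point. Hence a renewal resets $r_k$ to zero and leaves $(V,S,Y)$ unchanged.

**Lemma 4.1** *Suppose that $\frac12\le\pi_k\le1$ and $|r_k|\le\frac12$ for all $k$. If $\alpha$ is multiplied by $1+\tau$ and the lines (9) are kept, the new vector $r'$ satisfies $\|r'-r\|_2\le2|\tau|\sqrt K$.*

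**Proof** The difference $(V',S',Y')-(1+\tau)(V,S,Y)$ satisfies (8) with $\alpha=0$. The inner product of its last two components therefore equals the energy of its first, which is nonnegative. With $e=r'-(1+\tau)r$, those components have entries $\bar S_k(e_k-\tau)$ and $\bar Y_k(-e_k-\tau)$. Hence

$$\sum_k\pi_k(\tau^2-e_k^2)\ge0.$$

It follows that $\|e\|_2\le|\tau|\sqrt{2K}$, and $\|r'-r\|_2\le\|e\|_2+\frac12|\tau|\sqrt K\le2|\tau|\sqrt K$. □

We shall take more than $K$ steps in $\alpha$, so we cannot afford to compute the whole solution at each step. The function (10) is a sum of terms, one for each box $Q$, that depend only on $V_{Q^-}$, $V_Q$ and $\alpha$. Call $z_Q=(V_{Q^-},\alpha)$ the input of $Q$. While the lines in the subtree of $Q$ are unchanged, the solution in that subtree is an affine function of $z_Q$ alone.

Let $r^Q$ be the part of $r$ that belongs to this subtree. The *record* of $Q$ consists of three objects:

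- the minimum of the terms of (10) in the subtree, as a quadratic function of $z_Q$;
- the affine map from $z_Q$ to the minimizing $V_Q$;
- the quadratic form $G_Q$ defined by $G_Q(z-z')=\|r^Q(z)-r^Q(z')\|_2^2$.

A record has bounded size. To compute it, add the minimum functions of the children to the term of $Q$ and eliminate $V_Q$. Then substitute the linear part of the resulting affine map into the sum of the children's forms. At a leaf, $G_Q$ is read from the definition of $r_k$. Each record thus takes $O(1)$ operations.

**Algorithm 4.1 Polygonal Smoothing Algorithm**
*Input a solution of (8) at $\alpha=\alpha_0>0$ with $S,Y>0$, a target $\alpha_1>0$, and a number $L\ge J$ with $|\log(\alpha_1/\alpha_0)|\le L$. Let $T$ be the least power of two such that*

$$T\ge80K(J+1)^2L^2(1+\log T),\quad\text{and let}\quad\delta^{-2}=5(J+1)^2(1+\log T).$$

(1) **Initialization** *Set $(\bar S,\bar Y)=(S,Y)$ and compute all records. For every box set $\bar z_Q=z_Q$ and $\nu_Q=1$.*

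(2) **Parameter Update** *Repeat $T$ times: multiply $\alpha$ by $(\alpha_1/\alpha_0)^{1/T}$ and visit the root. A visit to $Q$ consists of the following.*

- *Compute $V_Q$ from $z_Q$.*
- *If $Q$ is a leaf, renew its constraints. Otherwise visit each child $P$ for which $G_P(z_P-\bar z_P)>\delta^2/\nu_P$.*
- *Recompute the record of $Q$, set $\bar z_Q=z_Q$, and increase $\nu_Q$ by one.*

(3) **Output** *Compute $(V,S,Y)$ by one pass down the tree.*

The drift from the hyperbola in (11) is never corrected. Instead, the tolerance of a box tightens with each visit, which keeps the total drift small.

**Proposition 4.1** *Suppose that $K\ge1$ and that initially $\frac7{10}\le S_kY_k\le1$ for all $k$. Then Algorithm 4.1 returns a solution of (8) at $\alpha_1$ with $S,Y>0$. No product $S_kY_k$ ends above its initial value, or more than $\frac15$ below it. The algorithm uses $O(nJ^4L^3)$ operations.*

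**Proof** A line changes only during a visit to its leaf, and hence to all ancestors of that leaf. So all records are correct at the end of each step. Since renewals do not change the solution, every input computed during a visit is exact.

We prove by induction on the steps that $\frac12\le\pi_k\le1$ and

$$|r_k|\le(J+1)\delta/\sqrt{\nu}, \tag{12}$$

where $\nu$ is the current counter of the leaf of constraint $k$. Note that (12) implies $|r_k|<\frac12$.

Each step multiplies $\alpha$ by $1+\tau$, where $|\tau|\le2L/T$. By the induction hypothesis and Lemma 4.1, the resulting change $\Delta r$, before any renewal, satisfies

$$\|\Delta r\|_2\le4L\sqrt K/T\le\delta/\sqrt T. \tag{13}$$

Let $Q_0,\dots,Q_p$, $p\le J$, be the path from the root to the leaf of $k$. Let $t_j$ be the last earlier step in which $Q_j$ was visited, counting the initialization as step 0. Then $t_0\ge\dots\ge t_p$, step $t_0$ is the preceding step, and $r_k=0$ at the end of step $t_p$.

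If $t_{j-1}>t_j$, then $Q_j$ was tested in step $t_{j-1}$ and was not visited. So between the ends of steps $t_j$ and $t_{j-1}$, the net change of $r_k$ is at most $\delta/\sqrt{\nu_{Q_j}}$. This is at most $\delta/\sqrt\nu$, because a box is visited at least as often as its descendants. Adding these changes and (13), and using $\nu\le T$, gives (12).

Successive renewals of constraint $k$ occur at different values of the counter. By (11) and (12), the total decrease of its product, including the decrease since the last renewal, is at most

$$(J+1)^2\delta^2\sum_{\nu=1}^T\frac1\nu\le\frac15.$$

By (11) the product never exceeds its initial value. This completes the induction and proves the assertions about the output.

It remains to count visits. Let $D_Q$ be the sum of $\|\Delta r^Q\|_2$ over all steps. If $Q$ is not the root, its $j$th visit requires that $r^Q$ has moved by more than $\delta/\sqrt j$ since the preceding visit or the initialization. So if it receives $N_Q$ visits,

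$$D_Q\ge\delta\sum_{j=1}^{N_Q}j^{-1/2}\ge\delta\sqrt{N_Q}.$$

The subtrees of the boxes of one level have disjoint sets of constraints. Summing over that level, Minkowski's inequality and (13) give

$$\delta^2\sum_QN_Q\le\sum_QD_Q^2\le\Big(\sum_{\text{steps}}\|\Delta r\|_2\Big)^2\le\delta^2T.$$

Thus there are at most $(J+1)T$ visits in all, each of cost $O(1)$. Since $\log K=O(J)$, we have $\log T=O(L)$ and $T=O(nJ^3L^3)$. Steps (1) and (3) cost $O(nJ^2)$. □

We now provide a starting point, and allow for constraints that have no interior.

**Theorem 4.1** *Let $\rho>0$ satisfy $c^Tv\le\rho\sqrt{E(v)}$ for all $v$, and let $0<\eta<1$. A feasible point of (7) whose value is within $\eta\rho^2$ of the minimum can be computed in $O\big(nJ^4(J+\log(1/\eta))^3\big)$ operations.*

**Proof** If $K=0$, the records give the exact solution. Let $K\ge1$, and scale $v$, $c$ and the bounds so that $\rho=1$. We measure $v$ in the norm $\sqrt{E(v)}$ and linear functionals in the dual norm.

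By (3) and (5) there is a number $\Gamma=e^{O(J)}\ge1$ with two properties. First, every row of $A$ has dual norm at most $\Gamma$. Second, if constants are added to the leaf polynomials so that each component of each copy changes by at most $\sigma$, then $v$ moves by at most $\Gamma\sigma$.

Relax every constraint of (7) by $\sigma=\eta/(10\Gamma)$, and write the relaxed constraints as $Av+b\ge0$. Then $b_k\ge\sigma$ for all $k$.

*Starting point.* The point $V=0$, $S=b$, $Y_k=1/b_k$ satisfies (8) at $\alpha=1$, with $c$ replaced by $c'=A^TY$. The dual norm of $c'$ is at most $K\Gamma/\sigma$. Apply Algorithm 4.1 to this problem with target

$$\alpha_1=\frac1{3(1+K\Gamma/\sigma)},$$

and then renew all constraints. Now $\frac45\le\pi_k\le1$.

*Change of objective.* Replace $c'$ by $c$ and solve (8) and (9) again. Subtract the two systems and multiply the first equation by the change $\Delta V$. This gives

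$$E(\Delta V)+\sum_k\pi_kr_k^2=-\alpha_1(c-c')^T\Delta V\le\tfrac13\sqrt{E(\Delta V)}.$$

Hence $\sum_k\pi_kr_k^2\le\frac1{36}$. By (11), the new solution has $S,Y>0$ and products in $[\frac7{10},1]$.

*Solution.* Apply Algorithm 4.1 again, with target $\alpha_2=\sqrt{2K/\eta}$, and divide its output by $\alpha_2$. We obtain $Hv+c=A^Ty$, $s=Av+b>0$, $y>0$ and $s^Ty\le\eta/2$. For every feasible point $v'$ of (7), convexity gives

$$\psi(v')-\psi(v)\ge y^T(Av'+b-s)\ge-\eta/2.$$

Taking $v'=0$ shows that $\sqrt{E(v)}\le3$, so the gradient of $\psi$ at $v$ has dual norm at most 4.

The point $v$ violates the bounds in (7) by at most $\sigma$. Each leaf contains at most one node, so adding constants to the leaf polynomials restores feasibility. This increases $\psi$ by at most $4\Gamma\sigma+\frac12(\Gamma\sigma)^2<\eta/2$. Both calls of Algorithm 4.1 have $L=O(J+\log(1/\eta))$. □

## 5 The Mixed Complementarity Problem

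We first treat an elliptic MCP in which $F$ is the gradient of a function $f$ with respect to the variables that are not fixed. Integrating (A1) and (A2) along a segment gives

$$\tfrac12\|y-x\|^2\le f(y)-f(x)-F(x)^T(y-x)\le\tfrac\kappa2\|y-x\|^2,\qquad x,y\in X. \tag{14}$$

From now on let

$$\lambda=\frac1{\kappa\gamma_1\gamma_2},\qquad L=\log(\kappa/h).$$

**Algorithm 5.1 Smooth Algorithm for an Elliptic MCP**
*Input $x^0\in X$ and $\Delta>0$ with $\|x^0-x^*\|\le\Delta$.*

(1) **Shift** *Clip each component of $F(x^0)$ to the interval $[-\kappa\Lambda\Delta,\kappa\Lambda\Delta]$, and let $g$ be $F(x^0)$ minus the clipped vector. For this call, replace $F$ by $F-g$. Set $x=x^0$.*

(2) **Tree Step** *Repeat $\lceil\lambda^{-1}\log(16\kappa\Lambda^2)\rceil$ times. Form (7) with*

$$c=\frac{R^TF(x)}{\kappa\gamma_1},\qquad l'=l-x,\qquad u'=u-x.$$

*Find a feasible $v$ whose value is within $\lambda\Delta^2/(16\kappa\gamma_1)$ of the minimum, and replace $x$ by $x+Rv$.*

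The shift removes large multipliers. It makes the cost of a tree step independent of the accuracy already reached.

**Theorem 5.1** *Consider an elliptic MCP with known ratio $\kappa$, in which $F$ is a gradient. Algorithm 5.1 returns a point $x\in X$ with $\|x-x^*\|\le\Delta/2$. Consequently, given $x^0\in X$, a bound $\Delta\ge\|x^0-x^*\|$ and $0<\epsilon\le\frac12$, a point $x\in X$ with $\|x-x^*\|\le\epsilon\Delta$ can be computed deterministically with*

$$O\big(\kappa L^{2m+5}\log(1/\epsilon)\big)\ \text{ evaluations of }F\quad\text{and}\quad O\big(\kappa nL^{2m+12}\log(1/\epsilon)\big)\ \text{ other operations.}$$

**Proof** By (A2) and (4), each component of $F(x^0)-F(x^*)$ has absolute value at most $\kappa\Lambda\Delta$. If a scalar component $g_j$ is positive, it follows that $F_j(x^*)\ge g_j>0$. Then $x_j^*$ is at its lower bound and $F_j(x^*)-g_j\ge0$. The case $g_j<0$ is symmetric. So the shift preserves the solution, as well as (A1) and (A2).

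We now write $F$ and $f$ for the shifted functions, and put $\Phi(x)=f(x)-f(x^*)$. By (1), (4) and (14),

$$\Phi(x)\ge\tfrac12\|x-x^*\|^2\ \text{ on }X,\qquad \Phi(x^0)\le F(x^0)^T(x^0-x^*)\le\kappa\Lambda^2\Delta^2. \tag{15}$$

Let $x\in X$, and let $v$ be feasible for the tree problem at $x$. Each $(Rv)_i$ is a convex combination of vectors between $l_i-x_i$ and $u_i-x_i$, so $x+Rv\in X$. By (14) and Theorem 3.1(1),

$$f(x+Rv)\le f(x)+\kappa\gamma_1\psi(v). \tag{16}$$

Next let $e=x^*-x$, and let $\bar v$ be given by Theorem 3.1(2) for the vector $e$. Every copy of $\lambda\bar v$ at node $i$ equals $\lambda e_i$. Hence $\lambda\bar v$ is feasible and $R\bar v=e$. By the choice of $\lambda$ and (14),

$$\kappa\gamma_1\psi(\lambda\bar v)\le\lambda F(x)^Te+\tfrac12\kappa\gamma_1\gamma_2\lambda^2\|e\|^2=\lambda\big(F(x)^Te+\tfrac12\|e\|^2\big)\le-\lambda\Phi(x).$$

Together with (16), this shows that each tree step satisfies

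$$\Phi(x+Rv)\le(1-\lambda)\Phi(x)+\lambda\Delta^2/16.$$

Therefore $\Phi\le\kappa\Lambda^2\Delta^2$ at all iterates, and $\Phi\le\Delta^2/8$ at the last one. By (15), the final error is at most $\Delta/2$.

At every iterate, (15) gives $\|x-x^0\|\le(1+\sqrt{2\kappa}\,\Lambda)\Delta$. By (A2) and (4), it follows that $\|F(x)\|_\infty\le4\kappa^2\Lambda^2\Delta$. By (4) and Theorem 3.1(1), we may then apply Theorem 4.1 with

$$\rho=4\kappa\Lambda^3\Delta,\qquad\eta=\frac{\lambda}{256\,\kappa^3\gamma_1\Lambda^6}.$$

Since $J$ and $\log(1/\eta)$ are $O(L)$, a tree step costs one evaluation of $F$ and $O(nL^7)$ operations. There are $O(\kappa L^{2m+5})$ tree steps in a call. Finally, call the algorithm $\lceil\log_2(1/\epsilon)\rceil$ times, halving $\Delta$ each time. □

When $F$ is not a gradient, we use Theorem 5.1 to carry out the classical projection iteration [14]. We need one further assumption.

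**(A3)** *A symmetric matrix $B$ with $O(n)$ nonzero entries is given, such that $\|z\|^2\le z^TBz\le\kappa\|z\|^2$ for $z\in Z$.*

If $F$ is affine and its matrix has $O(n)$ nonzero entries, the symmetric part of that matrix satisfies (A3). On the meshes of Section 2, a scaled stiffness matrix can be used for nonlinear $F$ as well, after enlarging $\kappa$ by a constant factor.

**Theorem 5.2** *Consider an elliptic MCP with known ratio $\kappa$ that satisfies (A3). Given $x^0\in X$, a bound $\Delta\ge\|x^0-x^*\|$ and $0<\epsilon\le\frac12$, a point $x\in X$ with $\|x-x^*\|\le\epsilon\Delta$ can be computed deterministically with*

$$O\big(\kappa^4\log(\kappa/\epsilon)\big)\ \text{ evaluations of }F\quad\text{and}\quad O\big(\kappa^5nL^{2m+13}\log(\kappa/\epsilon)\big)\ \text{ other operations.}$$

**Proof** Let $\|z\|_B^2=z^TBz$ on $Z$. Define $\hat F(x)\in Z$ by $z^TB\hat F(x)=z^TF(x)$ for all $z\in Z$. In the norm $\|\cdot\|_B$, the map $\hat F$ is strongly monotone with constant $1/\kappa$ and Lipschitz continuous with constant $\kappa$.

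Let $U(x)$ be the projection of $x-\kappa^{-3}\hat F(x)$ onto $X$ in this norm. Then $U(x^*)=x^*$. Expanding the square gives

$$\|U(x)-x^*\|_B\le\sqrt{1-\kappa^{-4}}\,\|x-x^*\|_B\le\big(1-\tfrac12\kappa^{-4}\big)\|x-x^*\|_B.$$

The point $U(x)$ solves the MCP for the map $y\mapsto B(y-x)+\kappa^{-3}F(x)$. This map is a gradient, and by (A3) it satisfies (A1) and (A2).

Suppose that $\|x-x^*\|_B\le D$. Then $\|U(x)-x\|\le2D$. Starting from $x$, we use $O(\log2\kappa)$ calls of Algorithm 5.1 to find $x'\in X$ with $\|x'-U(x)\|_B\le\frac14\kappa^{-4}D$. This requires one evaluation of $F$ and $O(\kappa nL^{2m+13})$ operations, and gives

$$\|x'-x^*\|_B\le\big(1-\tfrac14\kappa^{-4}\big)D.$$

Start with $D=\sqrt\kappa\,\Delta$ and repeat until $D\le\epsilon\Delta$. □

In particular, each of Examples 2.1 to 2.3 is solved in $n\,\mathrm{polylog}(1/h)$ operations per digit, including the evaluations of $F$, whatever the obstacles and the contact set.

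## 6 A Parallel Variant

Parallel solution of large problems was proposed as a research direction in [4]. Algorithm 4.1 is sequential. However, the tree is shallow and each box carries a bounded number of variables, so (7) can also be solved by tabulation. We count parallel steps in which each processor performs one operation.

**Theorem 6.1** *Under the assumptions of Theorem 5.1, suppose that the tree, which depends only on the nodes, has been built. Then the error bound can be halved with $O(\kappa L^{2m+5})$ successive evaluations of $F$ and $O(\kappa L^{2m+7})$ further parallel steps on $(\kappa/h)^{O(1)}$ processors.*

**Proof** It suffices to perform a tree step in $O(L^2)$ parallel steps. Scale (7) so that $\rho=1$, and recall that $\log(1/\eta)=O(L)$.

The minimizer has $\psi\le0$, and hence $\sqrt{E(v)}\le2$. By (3) and (5), the monomial coefficients of all its polynomials are bounded by $e^{O(J)}$. Round the coefficients at all boxes other than leaves to multiples of $\eta e^{-CJ}$. For a sufficiently large $C$, this moves $v$ by at most $\eta/4$. It preserves feasibility and increases $\psi$ by at most $\frac34\eta+\frac1{32}\eta^2<\eta$.

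We may therefore restrict each of these polynomials to $e^{O(L)}$ candidates. For each box, tabulate the minimum cost of its subtree for every candidate at its parent. At a leaf, an entry is a strictly convex quadratic program of bounded size, which is solved exactly by enumerating active sets. At any other box, an entry is a minimum of $e^{O(L)}$ numbers formed from the tables of the children.

Each level takes $O(L)$ parallel steps, and a pass down the tree recovers the minimizer. The products with $R$ and $R^T$ take $O(L)$ steps. Since $n\le h^{-d}$, a total of $e^{O(L)}$ processors suffices. □

## 7 Conclusion

For uniformly elliptic problems of any fixed order and dimension, bounds on nodal values can be handled at a cost that is linear in the number of nodes, up to powers of $\log(1/h)$. A maximum principle is not needed, because averaging over a tree of overlapping boxes preserves the bounds and changes the energy only by such powers.

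The results have limits. They assume exact arithmetic, the logarithmic exponents are large, and we report no computations. Nearly linear work and polylogarithmic parallel time are attained by different algorithms. We also do not bound the iteration count of the original Newton method of [4]. Attaining both bounds with one algorithm, and treating constraints on derivatives, remain open.

## Appendix

We verify that the energy norms in Section 2 are equivalent to (2). Since $F$ is affine with a symmetric matrix in each example, (A1) and (A2) follow after scaling. Here constants may depend on the fixed data of the example.

**Example 2.1.** We may take $O_i=I$, since the frames enter both norms in the same way. Let $\Omega$ be the domain and $w_x$ the finite element function with nodal values $x$. By Korn's inequality, the elastic energy is equivalent to $\|w_x\|_{H^1(\Omega)}^2$. Shape regularity and the Lipschitz boundary make $h_i$ comparable to the diameter of every element $D$ containing $\xi_i$. Hence $D\cap C_i$ occupies at least a fixed fraction of both $D$ and $C_i$.

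An admissible $w$ equals $x_i$ on $C_i$. So for any constant vector $a$,

$$\|w_x-a\|_{L^2(D)}^2\le C|D|\sum_{\xi_i\in D}|x_i-a|^2\le C\|w-a\|_{L^2(D)}^2.$$

Take first $a=0$, and then $a$ equal to the mean of $w$ on $D$. The inverse and Poincaré inequalities give $\|w_x\|_{H^1(D)}\le C\|w\|_{H^1(D)}$. Summing over the elements gives $\|w_x\|_{H^1(\Omega)}\le C\|x\|$.

Conversely, extend $w_x$ boundedly to $w\in H^1(R^d)$. The function $w-\sum_i\varphi_i(w-x_i)$ is admissible. Let $D_i$ be an element containing $\xi_i$. The Poincaré inequality on $2C_i$, with the mean taken over $D_i\cap C_i$, and the inverse inequality on $D_i$ give

$$h_i^{-1}\|w-x_i\|_{L^2(2C_i)}\le C\big(|w|_{H^1(2C_i)}+|w_x|_{H^1(D_i)}\big).$$

These sets have bounded overlap, so $\|x\|\le C\|w_x\|_{H^1(\Omega)}$.

**Examples 2.2 and 2.3.** Let $w$ be admissible for $x$. For $p\in\mathcal P$, the inverse inequality gives

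$$|x_i-p(\xi_i)|\le Ch^{-d/2}\|w-p\|_{L^2(C_i)}.$$

The operator $\Delta_h$ annihilates $\mathcal P$. Apply this estimate with $p=0$, and then with the Bramble–Hilbert polynomial of $w$ on a cube of side $3h$ around each stencil. Summing gives

$$h^d\sum_i\big(x_i^2+(\Delta_hx)_i^2\big)\le C\|x\|^2.$$

For the converse, extend $x$ to a finitely supported function $\tilde x$ on $h\mathbb Z^d$. In Example 2.2 extend by zero. In Example 2.3 extend by odd reflection, which gives a periodic function of mean zero, and multiply by a fixed smooth cutoff equal to 1 on the cube. For finitely supported or periodic grid functions, summation by parts shows that the sum of the squares of all second difference quotients equals the sum of the squares of $\Delta_h$. With the discrete Poincaré inequality, this bounds all difference quotients of $\tilde x$ of order at most two, in the discrete $L^2$ norm, by $C\big(h^d\sum_i(\Delta_hx)_i^2\big)^{1/2}$.

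Let $p_z$ be the affine function with the same value and first forward differences as $\tilde x$ at the grid point $z$. Choose a smooth, compactly supported $\phi\ge0$ that equals 1 on $[-\frac14,\frac14]^d$ and whose integer translates sum to one. Then

$$w(\zeta)=\sum_z\phi\big((\zeta-z)/h\big)\,p_z(\zeta)$$

is admissible for $x$. Near $z$, the function $w-p_z$ depends linearly on the grid values in a cube of side $O(h)$, and it vanishes when all second differences in that cube vanish. By scaling, $|\nabla^2w|$ is at most a constant times the largest second difference quotient in that cube. Likewise $|w|$ is at most a constant times the largest value of $|\tilde x|$ there. Therefore

$$\|x\|^2\le\|w\|_{H^2}^2\le Ch^d\sum_i(\Delta_hx)_i^2.\qquad\square$$

## References

[1] L. Badea. Convergence rate of a Schwarz multilevel method for the constrained minimization of nonquadratic functionals. *SIAM Journal on Numerical Analysis*, 44:449–477, 2006.

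[2] J.H. Bramble, J.E. Pasciak, and J. Xu. Parallel multilevel preconditioners. *Mathematics of Computation*, 55:1–22, 1990.

[3] S.C. Brenner and L.R. Scott. *The Mathematical Theory of Finite Element Methods.* Springer, third edition, 2008.

[4] C. Chen and O.L. Mangasarian. A class of smoothing functions for nonlinear and mixed complementarity problems. *Computational Optimization and Applications*, 5:97–138, 1996.

[5] L. Chen, R. Peng, and D. Wang. 2-norm flow diffusion in near-linear time. In *Proceedings of FOCS*, 2021.

[6] M.B. Cohen, Y.T. Lee, and Z. Song. Solving linear programs in the current matrix multiplication time. In *Proceedings of STOC*, 2019.

[7] S. Dong, Y.T. Lee, and G. Ye. A nearly-linear time algorithm for linear programs with small treewidth: a multiscale representation of robust central path. In *Proceedings of STOC*, 2021.

[8] C. Gräser and R. Kornhuber. Multigrid methods for obstacle problems. *Journal of Computational Mathematics*, 27:1–44, 2009.

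[9] K.D. Gremban, G.L. Miller, and M. Zagha. Performance evaluation of a new parallel preconditioner. In *Proceedings of the International Parallel Processing Symposium*, 1995.

[10] Y. Gu, Z. Song, and L. Zhang. Faster algorithms for structured linear and kernel support vector machines. arXiv:2307.07735.

[11] N. Karmarkar. A new polynomial-time algorithm for linear programming. *Combinatorica*, 4:373–395, 1984.

[12] M. Kojima, S. Mizuno, and A. Yoshise. A polynomial-time algorithm for a class of linear complementarity problems. *Mathematical Programming*, 44, 1989.

[13] R. Kornhuber. Monotone multigrid methods for elliptic variational inequalities I. *Numerische Mathematik*, 69:167–184, 1994.

[14] J.-L. Lions and G. Stampacchia. Variational inequalities. *Communications on Pure and Applied Mathematics*, 20:493–519, 1967.

[15] T. Liu, A.W. Moore, A. Gray, and K. Yang. An investigation of practical approximate nearest neighbor algorithms. In *Advances in Neural Information Processing Systems 17*, 2004.

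[16] J.M. Melenk and I. Babuška. The partition of unity finite element method: basic theory and applications. *Computer Methods in Applied Mechanics and Engineering*, 139:289–314, 1996.

[17] S.V. Nepomnyaschikh. Mesh theorems on traces, normalizations of function traces and their inversion. *Soviet Journal of Numerical Analysis and Mathematical Modelling*, 6:223–242, 1991.

[18] I.P.A. Papadopoulos and M. Hintermüller. Mesh-dependent iteration count growth in primal-dual active set strategies. arXiv:2607.26622, 2026.

[19] J. Park. Additive Schwarz methods for fourth-order variational inequalities. *Journal of Scientific Computing*, 2024.

[20] X.-C. Tai. Rate of convergence for some constraint decomposition methods for nonlinear variational inequalities. *Numerische Mathematik*, 93:755–786, 2003.

[21] A. Vladu. Breaking the barrier of self-concordant barriers: faster interior point methods for M-matrices. arXiv:2504.20619, 2025.
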